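\documentclass[aps,prl,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{The solution of the Hopfield model with binary patterns\\ and an arbitrary spectral learning rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute the limit free energy of an associative memory that stores $M=\alpha N$ binary patterns in the couplings $f(W)$, where $W$ is the Hebbian matrix and $f$ is any continuous function. The result holds at all loads and temperatures; earlier solutions require either a linear $f$ or Gaussian patterns. We show that all patterns but one may be replaced by Gaussian ones, and that the remaining one acts on an orthogonally invariant spin glass through a self-energy. The resulting variational principle (i) covers the Hebbian model with Gaussian and with binary patterns, (ii) solves the pseudo-inverse model of Kanter and Sompolinsky and the dreaming networks, and (iii) involves a single Mattis overlap whatever the rule. Moreover, (iv) for the pseudo-inverse rule it separates binary from Gaussian patterns at low temperature for every $\alpha<1$.
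\end{abstract}

\maketitle

\paragraph{Introduction.}
A Hopfield network \cite{Hop82} stores $M$ patterns, the rows of an $M\times N$ matrix $\xi$, in the couplings between $N$ Ising neurons. Hebb's rule uses the matrix $W=\xi^\T\xi/N$. Many of the rules designed to improve on it keep the eigenvectors of $W$ and reshape its spectrum:
\begin{equation}\label{eq:H}
H_N(\sigma)=-\frac12\,\sigma\cdot f(W)\sigma,\qquad \sigma\in\{\pm1\}^N .
\end{equation}
Hebb's rule is $f(\omega)=\omega$, the pseudo-inverse rule \cite{PGD85,KS87} is $f=\one_{(0,\infty)}$, and the unlearning or dreaming rules $f(\omega)=(1+t)\omega/(1+t\omega)$ \cite{DYD91,FAB19,AABF19} interpolate between the two. For $M/N\to\alpha>0$ these models were analyzed under the replica-symmetric ansatz, following Amit, Gutfreund and Sompolinsky (AGS) \cite{AGS87}.

Exact results at all temperatures are recent. Camilli, Contucci and Mingione gave a variational principle for Hebb's rule with Gaussian patterns \cite{CCM26} (see also \cite{CCM26b}). For Hebb's rule with binary patterns, Barra and Durante proved that the limit exists \cite{BD26}, and Ali, Boursier, Chen, Ho, Issa and Mourrat identified it \cite{Ali26}. For Gaussian patterns and a general rule, $f(W)$ has Haar eigenvectors and falls under the solution of orthogonally invariant spin glasses \cite{OAI26}. To our knowledge, the case of binary patterns with a nonlinear rule, for which these rules were invented, was open. It lacks both structures on which the known solutions rely: the Hubbard--Stratonovich field is no longer linear in the patterns, and the couplings are not rotation invariant. Nor can the patterns simply be replaced by Gaussian ones, since retrieval depends on their law.

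Here we find the limit of the pressure $p_N=\frac1N\log2^{-N}\sum_\sigma e^{-\beta H_N(\sigma)}$ for every such rule. The main text states the result and explains it; the proofs are in the appendices.

\paragraph{The result.}
Let $\pi_\alpha$ be the Marchenko--Pastur law, the limiting spectral distribution of $W$. We take $f$ continuous on $[0,\infty)$, of at most polynomial growth. If $\alpha<1$ the origin is an isolated atom of $\pi_\alpha$, and the value $f(0)$ may be changed at will. For $z>\lambda_+=\max_{\operatorname{supp}\pi_\alpha}\beta f$ set
\begin{equation}\label{eq:G}
G(z)=\int\frac{\pi_\alpha(d\omega)}{z-\beta f(\omega)},\qquad
G_*(z)=\frac1\alpha\int\frac{\omega\,\pi_\alpha(d\omega)}{z-\beta f(\omega)} .
\end{equation}
The rule, the load and the temperature enter only through
\begin{equation}\label{eq:RS}
R_w(D)=\min\{z\ge w:\ G(z)\le D\}-\frac1D,\qquad \Sigma(w)=w-\frac1{G_*(w)},\qquad w>\lambda_+ ,
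\end{equation}
with $R_w$ extended to $D=0$ by continuity.

The neurons enter through an entropy. A \emph{step path} is a function $b$ equal to $b_k$ on $[\zeta_k,\zeta_{k+1})$, where $0=\zeta_0<\dots<\zeta_{K+1}=1$ and $0=b_0\le\dots\le b_K$. With $g$ standard Gaussian, the Parisi recursion
\begin{equation*}
\phi_K=\log\cosh,\qquad \phi_{k-1}(h)=\zeta_k^{-1}\log\E\exp\big[\zeta_k\phi_k\big(h+\sqrt{b_k-b_{k-1}}\,g\big)\big]
\end{equation*}
defines $\Phi(b,h)=\phi_0(h)-b_K/2$. For a nondecreasing $q$ on $[0,1)$, bounded by one, put
\begin{equation}\label{eq:S}
S_m(q)=\sup_b\inf_{h\in\R}\Big\{\Phi(b,h)-hm+\frac12\int_0^1bq\Big\},\qquad
D_q(s)=\int_0^1\big(1-\max\{s,q\}\big).
\end{equation}
Finally, for $0\le m\le1$,
\begin{equation}\label{eq:Pm}
\cP(m)=\inf_{w>\lambda_+}\ \inf_{q}\Big\{S_m(q)+\frac12\int_{m^2}^1R_w\big(D_q(s)\big)\,ds+\frac{m^2}2\,\Sigma(w)\Big\},
\end{equation}
where $q$ runs over the nondecreasing functions from $[0,1)$ to $[m^2,1]$.

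\medskip\noindent\textbf{Theorem.} \emph{Let $\alpha,\beta>0$, let $M/N\to\alpha$, and let $\xi$ be the $M\times N$ corner of an infinite i.i.d.\ array. Then, almost surely and in expectation,}
\begin{equation}\label{eq:main}
\lim_{N\to\infty}p_N=
\begin{cases}
P:=\sup_{0\le m\le1}\cP(m)&\text{for uniform }\pm1\text{ entries},\\[1mm]
\cP(0)&\text{for standard Gaussian entries}.
\end{cases}
\end{equation}

For $f(\omega)=\omega$ the two lines give the limits found in \cite{Ali26} and \cite{CCM26}, in a different variational form. The Gaussian line serves as a reference, its limit being covered by \cite{OAI26}. The new statement is the first line for nonlinear $f$. No monotonicity, convexity or sign of $f$ is assumed.

\paragraph{The mechanism.}
The proof has three parts. The first (Appendix~\ref{app:rot}) solves a spin glass with Haar eigenvectors on the configurations of fixed magnetization $m$, the couplings acting on the centered spins $\sigma_i-m$. At $m=0$ this is the problem treated in \cite{OAI26}; the role of the $R$-transform goes back to the replica computation of \cite{MPR94}. Rotation invariance expresses the overlap inside each eigenspace through the total overlap. The upper bound then follows from the contact-point method of Mourrat \cite{Mou21}. For the lower bound we follow the strategy of \cite{CM25,CIM26}: a cavity computation \cite{ASS03} produces a stationary point, and concavity of the one-spin functional at fixed magnetization \cite{BM26} shows that it attains the supremum in \eqref{eq:S}.

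The second part (Appendix~\ref{app:ret}) adds $o(N)$ non-Gaussian patterns to a Gaussian background. Their condensed overlaps single out one direction in $\R^N$. For every such direction the energy has the same law, and the entropy is largest for a binary direction, by an inequality of \cite{Ali26}. This is why one Mattis overlap suffices.

The third part (Appendix~\ref{app:uni}) turns the other binary patterns into Gaussian ones. Keeping a few patterns and applying Lindeberg's method \cite{CH06} to the rest is the idea of \cite{Ali26,BD26}. For Hebb's rule one can impose that the hidden units of the replaced patterns stay small, because they are integration variables. For a general rule their place is taken by resolvent vectors, which depend on the disorder and can localize on neurons as well as on patterns. We therefore penalize localization, and prove that the Lindeberg error is \emph{linear} in the free-energy cost of the penalty. This gives the upper bound. The upper bound in turn controls that cost, and Gr\"onwall's lemma gives the lower bound.

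\paragraph{The retrieved pattern as an impurity.}
A stored pattern $u=\xi^1/\sqrt N$ is not a typical direction for $W$. It sees the spectrum with the weight $\omega/\alpha$, so $G_*$ is its Green function and $\Sigma$ its self-energy. A configuration with overlap $m$ on $u$ gains energy by also leaning on the vectors $J^ku$, where $J=\beta f(W)$. The parameter $w$ is the Lagrange multiplier for the norm spent on them, and $m^2\Sigma(w)/2$ is the net gain. For the rest of the system these few directions act as an outlying eigenvalue at $w$, which accounts for the constraint $z\ge w$ in \eqref{eq:RS}.

\paragraph{The pseudo-inverse rule.}
Let $\alpha<1$ and let $f(W)$ be the projection on the span of the patterns. Then $\Sigma\equiv\beta$, the optimal $w$ is any value close enough to $\beta$, and
\begin{equation}\label{eq:KS}
P=\sup_{m}\inf_q\Big\{S_m(q)+\frac{\beta m^2}2+\frac12\int_{m^2}^1R\big(D_q(s)\big)ds\Big\},\qquad
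R(D)=\frac{\beta D-1+\sqrt{(1-\beta D)^2+4\alpha\beta D}}{2D}.
\end{equation}
Removing the self-couplings, as is done in \cite{KS87}, subtracts $\alpha\beta/2$. The choice $m=1$ gives $P\ge\beta/2-\log2$. The choice $q=0$ gives $\cP(0)\le\frac12\int_0^1R=\frac\beta2-\frac{1-\alpha}2\log\beta+O(1)$ as $\beta\to\infty$. Hence $P>\cP(0)$ at low temperature for every $\alpha<1$, in agreement with the capacity $\alpha_c=1$ of \cite{KS87}.

\paragraph{Replica-symmetric restriction.}
Take $q$ constant, put $\chi=1-q$, and suppose that $G(w)=\chi$ has a solution $w>\lambda_+$. Writing $R=R_w$, Eq.~\eqref{eq:Pm} gives
\begin{equation}\label{eq:RSbound}
\cP(m)\le S_m(q)+\frac12\int_0^\chi R(D)\,dD+\frac q2R(\chi)+\frac{m^2}2\Big(\frac1\chi-\frac1{G_*(w)}\Big).
\end{equation}
For Hebb's rule $R(D)=\alpha\beta/(1-\beta D)$ on $[0,\chi]$ and the last bracket equals $\beta$: these are the energy terms of the AGS functional. For a general rule the bracket is an effective retrieval strength that depends on the susceptibility.

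\paragraph{Discussion.}
Equation \eqref{eq:main} reduces the equilibrium thermodynamics of every spectral rule to the two transforms \eqref{eq:G}. It also gives the ground state, since $p_N/\beta$ and $-\min H_N/N$ differ by at most $\log2/\beta$. We do not determine where the optimal $q$ is constant, nor whether the optimal $m$ is unique, and we give no rate of convergence. Other pattern laws may favor mixtures of patterns and would require several Mattis overlaps. Rules that are not functions of $W$ are outside the method.

\appendix

\section{The rotated model}\label{app:rot}
In the appendices $\beta$ is absorbed in $f$, and $C$ denotes constants independent of $N$. We use the following known facts.

(F1) \cite{Pan13,PT07} Let $(v_\gamma)$ be a Ruelle cascade with parameters $\zeta_1,\dots,\zeta_K$ and independent marks on its nodes. Let $U_K$ be a function of the marks along a branch and $U_{k-1}=\zeta_k^{-1}\log\E_ke^{\zeta_kU_k}$, with $U_0$ finite. Then $\E\log\sum_\gamma v_\gamma e^{U_K(\gamma)}=U_0$. After relabeling, the tilted weights form a cascade of the same law, independent of the marks, which now have transition densities $e^{\zeta_k(U_k-U_{k-1})}$. Two sampled leaves share at least $k$ levels with probability $1-\zeta_k$.

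(F2) \cite{Pan13,AC15} For one Ising spin in a cascade field of covariance $b$ and an external field $h$, the magnetization is $\partial_h\Phi$. The gradient of $\Phi$ in $b$ is $-\hat q/2$, where $\hat q_k$ is the overlap of the spin at level $k$, and $0\le\hat q_k-\hat q_{k-1}\le b_k-b_{k-1}$.

(F3) The function $\Phi_m(b)=\inf_h\{\Phi(b,h)-hm\}$ is concave in $b$ (\cite{BM26}; see \cite[Lemma 2.1]{Ali26}). The function $\Phi(b,h)$ is concave in $h^2$ \cite[Sec.~2]{Ali26}.

(F4) \cite{Pan13,Pan15} Suppose that finitely many overlap arrays $Q^a$ jointly satisfy the Ghirlanda--Guerra identities. Then their off-diagonal entries are nonnegative, and are nondecreasing Lipschitz functions of those of $Q=\sum_aQ^a$. The array $Q$ is ultrametric. Off the diagonal it is the limit in law of any sequence of cascade arrays whose one-overlap laws converge to that of $Q_{12}$.

Let $\mu=\sum_{a=1}^d\mu_a\delta_{\lambda_a}$ be a probability measure with all $\mu_a>0$. For $D>0$ let $z(D)>\max_a\lambda_a$ solve $\sum_a\mu_a/(z-\lambda_a)=D$, and put
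\begin{equation*}
R(D)=z(D)-\frac1D,\qquad \Delta_a(D)=\frac{\mu_a}{z(D)-\lambda_a},\qquad
F_m(\mu)=\inf_q\Big\{S_m(q)+\frac12\int_{m^2}^1R(D_q(s))\,ds\Big\},
\end{equation*}
with $q$ as in \eqref{eq:Pm}. Since $\sum_a\mu_a(R-\lambda_a)/(1+D(R-\lambda_a))=0$, the functions $R$ and $\Delta_a$ are smooth in $D$, the masses and the atoms, up to $D=0$. By Cauchy--Schwarz, $R'\ge0$. The vector $(\Delta_a')$ is the probability vector proportional to $\mu_a(z-\lambda_a)^{-2}$. It shifts towards the larger atoms as $z$ decreases, so
\begin{equation}\label{eq:Theta}
\Theta(D):=\big(DR(D)\big)'=\sum_a\lambda_a\Delta_a'(D)\quad\text{is nondecreasing.}
\end{equation}

\medskip\noindent\textbf{Proposition 1.} \emph{Let $0\le m<1$. Let $V\subset\R^N$ be a subspace of codimension $o(N)$ and $u\perp V$ a unit vector, not needed if $m=0$. Let $T$ be a nonempty set of configurations on which, uniformly, $\sigma=\sqrt N mu+x+o(\sqrt N)$ with $x=x(\sigma)\in V$. Let $J$ be a symmetric operator on $V$ with Haar eigenvectors, whose spectrum lies in $[\min\lambda_a,\max\lambda_a]$ and has limiting distribution $\mu$. Then}
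\begin{equation*}
\limsup_{N\to\infty}\frac1N\E\log2^{-N}\sum_{\sigma\in T}e^{x\cdot Jx/2}\le F_m(\mu).
\end{equation*}
\emph{If $u=\one/\sqrt N$, $V=u^\perp$, and $T$ consists of all configurations of magnetization $m_N\to m$, the limit exists and equals $F_m(\mu)$.}
\medskip

The left side increases with the ordered eigenvalues of $J$, and $F_m$ is continuous in the masses. Moving a small mass between the atoms, upwards for the upper bound and downwards for the lower one, we may assume that $J=\sum_a\lambda_a\Pi_a$, with projections of any convenient ranks $N_a\sim\mu_aN$, and that the $\mu_a$ are rational. For the lower bound we may also take $J$ with Haar eigenvectors in all of $\R^N$, because its compression to $u^\perp$ is rotation invariant and has interlacing eigenvalues. We write $O$ for the Haar matrix that diagonalizes $J$.

\emph{(a) The perturbation.}
Below, $|x|^2\le4N$. Set $Q^a_{\ell\ell'}=x^\ell\cdot\Pi_ax^{\ell'}/N$, $\bar x=N^{-1}\sum_ix_i$ and $s_N=N^{3/4}$. Let $X_1,X_2,\dots$ list the functions $s_NQ^a_{11}$ and $s_N\bar x$, followed, in order of degree, by one Gaussian field for each nonzero multi-index $(n_a)$. This field is $\sqrt{s_N}$ times the contraction of an independent standard Gaussian tensor with $\bigotimes_a(\Pi_ax/2\sqrt N)^{\otimes n_a}$, so its covariance is $s_N\prod_a(Q^a_{12}/4)^{n_a}$. We add $\sum_j2^{-j}p_jX_j$ to the exponent and choose $p\in[1,3]^{\mathbb N}$ to maximize
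\begin{equation}\label{eq:pert}
\E\log Z(p)-C_0s_N\sum_j2^{-j}(p_j-2)^2 .
\end{equation}
The maximum differs from the unperturbed $\E\log Z$ by $O(s_N)$.

In both applications $\Var\log Z(p)\le CN$, uniformly in $p$. Given $O$ this is Gaussian concentration, the cascade used in (c) contributing $O(1)$. The conditional mean is $CN$-Lipschitz in $O$ by Gaussian comparison, so concentration on the orthogonal group \cite{Mec19} applies.

Since $|\E\la X_j\ra|\le Cs_N$, for $C_0$ large the maximizer has $|p_j-2|\le\frac12$. Put $\tilde X=2^{-j}(X_j-\E\la X_j\ra)$. Maximality gives $\E\log\la e^{\pm\delta\tilde X}\ra\le C_0s_N\delta^2$ for $0<\delta\le\frac12$. With the variance bound,
\begin{equation*}
\delta\,\E\la|\tilde X|\ra\le\log2+\E\max_\pm\log\la e^{\pm\delta\tilde X}\ra\le C_0s_N\delta^2+C\sqrt N .
\end{equation*}
Thus $\E\la|\tilde X|\ra=o(s_N)$. Along a subsequence, $Q^a_{11}\to\rho_a$ and $\bar x\to x_*$ in probability, with constant limits, and the overlap arrays converge in law. Gaussian integration by parts gives the joint Ghirlanda--Guerra identities for the limit.

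\emph{(b) Overlaps in the eigenspaces.}
Let $\rho=\sum_a\rho_a$, let $\zeta$ be the distribution function of $Q_{12}$ in the limit, and let $D(s)=\int_s^\rho\zeta$. We claim that
\begin{equation}\label{eq:sync}
Q^a_{12}=\int_0^{Q_{12}}\Delta_a'(D(s))\,ds,\qquad \rho_a=\int_0^\rho\Delta_a'(D(s))\,ds .
\end{equation}
By (F4), $Q^a_{12}=L_a(Q_{12})$. Set $L_a(0)=0$ and $L_a(\rho)=\rho_a$, and interpolate linearly off the set $\mathcal S=\operatorname{supp}d\zeta\cup\{0,\rho\}$. Put $D_a(s)=\int_s^\rho\zeta\,dL_a$, so that $\sum_aD_a=D$.

Let $y=Ox$, and take coordinates $i,j$ in two different blocks $a,c$. The rotation $\dot y_i=y_j$, $\dot y_j=-y_i$ preserves Haar measure and $Q_{12}$. It changes $x\cdot Jx/2$ at the rate $(\lambda_a-\lambda_c)y_iy_j$. Apply it to $\E\la y_i^1y_j^2F(Q_{12})\ra$, with $F$ continuous, sum over $i,j$ and divide by $N^2$. The perturbation can be realized as a Gaussian function of $y$ independent of $O$, and contributes $O(s_N/N)$ after integration by parts. In the limit,
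\begin{equation*}
\E\Big\la F(Q_{12})\Big[\mu_aQ^c_{12}-\mu_cQ^a_{12}+(\lambda_a-\lambda_c)\big(\rho_aQ^c_{12}+\rho_cQ^a_{12}-2Q^a_{13}Q^c_{23}\big)\Big]\Big\ra=0 .
\end{equation*}
Condition on $Q_{12}=s$. By the Ghirlanda--Guerra identities and ultrametricity, $(Q_{13},Q_{23})$ equals $(t,t)$ with mass $\frac12d\zeta(t)$ for $t<s$, equals $(t,s)$ or $(s,t)$ with mass $\frac12d\zeta(t)$ each for $t>s$, and equals $(s,s)$ otherwise. The conditional mean of the round bracket is therefore
\begin{equation*}
L_aD_c+L_cD_a+\int_0^s\zeta\,d(L_aL_c)=\int_0^s(D_a\,dL_c+D_c\,dL_a).
\end{equation*}
Hence
\begin{equation}\label{eq:Xi}
\Xi(s):=\mu_aL_c(s)-\mu_cL_a(s)+(\lambda_a-\lambda_c)\int_0^s(D_a\,dL_c+D_c\,dL_a)=0
\end{equation}
on the support of $d\zeta$. The same rotation applied to $\E\la y_iy_j\ra$ gives $\Xi(\rho)=0$, so \eqref{eq:Xi} holds on $\mathcal S$.

Integrating by parts, $\int_s^\rho\zeta\,d\Xi=0$ for $s\in\mathcal S$. This reads $\mu_aD_c-\mu_cD_a+(\lambda_a-\lambda_c)D_aD_c=0$. Either all the $D_a$ vanish, or $\lambda_a+\mu_a/D_a$ does not depend on $a$. In both cases $D_a=\Delta_a(D)$ on $\mathcal S$.

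Let $\tilde L_a(s)=\int_0^s\Delta_a'(D)$. We have just shown that $\int_s^\rho\zeta\,d(L_a-\tilde L_a)$ vanishes on $\mathcal S$. Integrating its differential against $1/\zeta$, again by parts, shows that $L_a-\tilde L_a$ is constant on $\mathcal S\cap\{\zeta>0\}$. By continuity it takes the same value at the bottom $s_0$ of the support. Finally, the $D_a$ are constant on $[0,s_0]$, and $\Xi(s_0)=0$ says that $(L_a(s_0))$ is proportional to $(\Delta_a'(D(s_0)))$. So the constant is zero, and \eqref{eq:sync} is proved.

\emph{(c) The upper bound.}
Rescaling $x$, we may assume $|x|^2=\rho N$ with $\rho=1-m^2$. As $S_m$ is nondecreasing in $q$, approximation from below lets us take $q=m^2+r$, with $r$ a step path and $S_m(q)<\infty$. For a step path $b$ with the breakpoints of $r$, let $Y_\gamma\in\R^N$ have independent coordinates, each a cascade field of covariance $b$. Let $F_N(t,b)$ be the mean pressure of the weights
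\begin{equation*}
2^{-N}v_\gamma\exp\Big(\frac t2\,x\cdot Jx+Y_\gamma\cdot x-\frac12b_K\rho N\Big),\qquad\sigma\in T .
\end{equation*}

At $t=0$, add the independent term $\sqrt Nm\,Y_\gamma\cdot u-\frac12b_Km^2N$. This lowers the pressure by $\frac{m^2}2\int b$ and turns the field into $Y_\gamma\cdot\sigma$, up to an error $o(N)$ in the covariance. Next insert the factor $e^{h(\sqrt Nu\cdot\sigma-Nm)}=e^{o(N)}$ and extend the sum to the whole cube. The result is $N^{-1}\sum_i\Phi(b,h\sqrt Nu_i)-hm$, which is at most $\Phi(b,h)-hm$ by (F3). Thus, locally uniformly in $b$,
\begin{equation}\label{eq:init}
F_N(0,b)+\frac12\int br\le S_m(q)+o(1).
\end{equation}

Now include the perturbation and the penalty of \eqref{eq:pert} in $F_N$, fix $\epsilon>0$, and set
\begin{equation*}
g_N(t)=\max_{b,p}\Big\{F_N(t,b)+\frac12\int br-\epsilon\|b\|_2^2\Big\},\qquad0\le t\le1 .
\end{equation*}
Comparison with $b=0$ shows that a maximizer has $\|b\|_2\le C/\epsilon$, and then \eqref{eq:init} gives $\epsilon\|b\|_2^2\le C$. Increasing $b$ on $[\zeta_k,1)$ cannot increase the functional, so
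\begin{equation*}
\E\la Q_{12}\one_{\gamma^1\wedge\gamma^2\ge k}\ra\ge\int_{\zeta_k}^1r-C\sqrt\epsilon .
\end{equation*}
The event has probability $1-\zeta_k$. Hence $\E\la(Q_{12}-s)_+\ra\ge\int(r-s)_+-C\sqrt\epsilon$ for all $s\ge0$. In any subsequential limit this means $D(s)\le D_q(m^2+s)+C\sqrt\epsilon$.

The functions $g_N$ are convex and uniformly Lipschitz, and for almost every $t$ we have $g_N'(t)=\frac12\sum_a\lambda_a\E\la Q^a_{11}\ra$ at a maximizer. By \eqref{eq:sync} for the matrix $tJ$ and by \eqref{eq:Theta},
\begin{equation*}
\limsup_Ng_N'(t)\le\frac12\int_{m^2}^1\Theta\big(tD_q(s)\big)\,ds+C\sqrt\epsilon .
\end{equation*}
Integrate over $t$, using $\int_0^1\Theta(tD)\,dt=R(D)$. Since $g_N(0)\le S_m(q)+o(1)$, and $g_N(1)$ bounds the pressure from above up to $o(1)$, the upper bound follows as $\epsilon\to0$.

\emph{(d) The cavity step.}
Let $x=\sigma-m\one$ range over the whole cube, and add $-\Lambda N\bar x^2$ to the exponent. Configurations with $|\bar x|>\Lambda^{-1/3}$ are negligible for large $\Lambda$, and the others can be mapped into $T$ by flipping $O(\Lambda^{-1/3}N)$ spins. So it suffices to prove the lower bound for this model, up to an error that vanishes as $\Lambda\to\infty$.

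Choose $n$ with all $n\mu_a$ integers, and let the ranks grow by $n\mu_a$ when $N$ grows by $n$. Telescoping the maxima in \eqref{eq:pert}, the lower limit of the pressure is at least $\liminf n^{-1}\E\log(Z_{N+n}/Z_N)$, where both systems use the maximizer $p$ at size $N$. Pass to a subsequence that attains this lower limit and along which (a) and (b) hold at size $N$. Put $\bar m=m+x_*$; then $\rho=1-m^2-2mx_*$.

We couple the two systems as follows. Let $\Pi_a^+$ be the projections at size $N+n$ and let $E$ be the matrix of the last $n$ basis vectors. Then $\Gamma_a=E^\T\Pi_a^+E\to\mu_aI_n$ in probability. The columns of the matrices $E_a=\Pi_a^+E\Gamma_a^{-1/2}$ are an orthonormal basis of an invariant subspace $\mathcal L$ of dimension $dn$, which contains the columns of $E$. Complete $E$ to an orthonormal basis of $\mathcal L$, whose coordinates in $(E_a)$ are functions of $(\Gamma_a)$, continuous at the limit. The $(d-1)n$ new vectors lie in $\R^N$. Assign $n(1-\mu_a)$ of them to the label $a$, and let $\Pi_a$ project on their span together with $\operatorname{ran}\Pi_a^+\ominus\operatorname{ran}E_a$.

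The construction commutes with $O(N)$. Hence $(\Pi_a)$ is Haar distributed with ranks $N_a$, and given $(\Pi_a)$ the new vectors are independent uniform frames in the ranges. Let $y$ be the coordinates of $x$ along them, and let $\varepsilon_i=\sigma_{N+i}-m$. Using the same Gaussian tensors in both systems,
\begin{equation}\label{eq:cavity}
\frac{Z_{N+n}}{Z_N}=\la\cW e^{\cE}\ra,\qquad
\log\cW=\frac12y\cdot(\mathsf A-\mathsf A_0)y+y\cdot\mathsf B\varepsilon+\frac12\varepsilon\cdot\mathsf C\varepsilon-2\Lambda x_*\sum_i\varepsilon_i+n\Lambda x_*^2 .
\end{equation}
Here the bracket refers to size $N$ and includes the uniform average over the new spins. The diagonal matrix $\mathsf A_0$ carries the assigned eigenvalues, and $\mathsf A,\mathsf B,\mathsf C$ are the limits of the blocks of the large coupling matrix on $\mathcal L$. Schur's formulas give, at $z=z(D)$,
\begin{equation}\label{eq:Schur}
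\mathsf C+\mathsf B^\T(z-\mathsf A)^{-1}\mathsf B=R(D)I_n,\qquad
\frac1n\log\frac{\det(z-\mathsf A)}{\det(z-\mathsf A_0)}=\log D+\sum_a\mu_a\log(z-\lambda_a)=\int_0^DtR'(t)\,dt .
\end{equation}

We claim that $\cE\to0$ in $L^2$ in the small system and that $(y,\cE)$ is tight in the large one. In the small system all moments of $y$ are bounded. In the large one, exchangeability of the sites gives $\E\la(\Pi_a^+x)_i^2\ra\le4$, so $y$ has a bounded second moment on the event that all $\Gamma_a\ge\mu_a/2$.

The error $\cE$ has three parts. Replacing the blocks by their limits costs $o(1)(1+|y|^2)$. Replacing $\bar x$ by $x_*$ costs a bounded term that tends to zero in the small system. The last part is the change of the perturbation. The vector $\Pi_a^+(x,\varepsilon)-\Pi_ax$ lies in $\mathcal L$ and has norm at most $C(1+|y|)$. Hence the non-Gaussian terms change by at most $CN^{-1/4}(1+|y|^2)$, and the change of the Gaussian terms has variance bounded by the same quantity. Its covariance with either perturbation, evaluated at a second configuration, is at most $CN^{-1/4}(1+|y|)(1+|y'|)$. Two Gaussian integrations by parts show that its Gibbs second moment tends to zero in the small system, and also in the large one when restricted to bounded $y$ and to the event above. This proves the claim.

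For several replicas in the small system, a coordinate of $y$ with label $a$ is asymptotically Gaussian, with covariance $Q^a_{\ell\ell'}/\mu_a$ given the overlaps, and different coordinates are independent. Approximate the quantile function of $\zeta$ in $L^1$ by step paths $r$ with $r_K<\rho$. To each $r$ associate a \emph{reference model}: a cascade with total overlap $r$, carrying Gaussian coordinates $y$ with the covariances prescribed by \eqref{eq:sync}, where $D$ is now computed from $r$. The variance corresponding to $[r_K,\rho]$ is integrated inside the bracket. By (F4), the overlap arrays of the reference models converge to the same law as those of the small system.

For fixed $B$, the mean of $\log\la\cW\wedge B\ra$ and the means of bounded continuous observables tilted by $\cW\wedge B$ therefore have the same limits along the two sequences. Indeed, the joint moments of numerators and denominators converge, and the logarithm is bounded in $L^2$ by Jensen's inequality. The same holds with $(\cW e^{\cE})\wedge B$ in the small system.

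It remains to remove the truncation. In the true system it only lowers \eqref{eq:cavity}, and by tightness it changes the tilted averages by an amount that vanishes as $B\to\infty$. In the reference models we show in (e) that $y$ has uniformly bounded moments after tilting by $\cW$. This controls the tilted averages, and also the logarithm, because $\log\la\cW\ra-\log\la\cW\wedge B\ra$ is at most the tilted mean of $(\log\cW-\log B)_+$. In conclusion, the lower limit of the cavity increment is at least the limit of $n^{-1}\E\log\la\cW\ra$ along the reference models. Moreover, bounded continuous functions of the new spins, the overlap and the magnetization have the same limiting averages in the large system and in the tilted reference models.

\emph{(e) The reference models.}
Put $D_k=D(r_k)$, $z_k=z(D_k)$ and $R_k=R(D_k)$. Let $Y$ be an isotropic cascade field with increments of variance $(z_k-z_{k-1})/\zeta_k$. For a symmetric matrix $\mathsf M<z_0$ consider the weights
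\begin{equation*}
v_\gamma\exp\Big(-\frac12y\cdot(z_K-\mathsf M)y+Y_\gamma\cdot y\Big)\,dy .
\end{equation*}
After integrating $y$, the recursion of (F1) gives $U_k=\frac12Y_k\cdot(z_k-\mathsf M)^{-1}Y_k+{\rm const}$. With $\ell_k=\log\det(z_k-\mathsf M)$, and up to a constant independent of $\mathsf M$,
\begin{equation*}
U_0=-\frac12\ell_K-\frac12\sum_{k=1}^K\frac{\ell_{k-1}-\ell_k}{\zeta_k}.
\end{equation*}
Under the normalized weights, $y$ is a centered cascade field plus a thermal Gaussian noise. The noise has covariance $(z_K-\mathsf M)^{-1}$, and the field has independent increments of covariance
\begin{equation}\label{eq:incr}
\zeta_k^{-1}\big[(z_{k-1}-\mathsf M)^{-1}-(z_k-\mathsf M)^{-1}\big].
\end{equation}
Since $D'=-\zeta_k$ on $(r_{k-1},r_k)$, the choice $\mathsf M=\mathsf A_0$ is exactly the reference model. The first term of $\log\cW$ replaces $\mathsf A_0$ by $\mathsf A$, which is allowed because $\mathsf A\le\max_a\lambda_a<z_0$. By \eqref{eq:Schur} it contributes $-\frac n2\int_0^\rho DR'(D)\,ds$ to $\E\log\la\cW\ra$.

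After this replacement $y$ is still Gaussian. Its covariance is bounded uniformly in $r$, because $(z(D)-\mathsf A)^{-1}$ is Lipschitz on $[0,4]$ and vanishes at $D=0$. The rest of $\log\cW$ grows at most linearly in $y$, so Jensen's and H\"older's inequalities give the moment bound used in (d).

By \eqref{eq:Schur} and \eqref{eq:incr}, the thermal noise produces the factor $e^{R_K|\varepsilon|^2/2}$, and the new spins feel independent cascade fields of covariance
\begin{equation*}
b_k=\int_0^{r_k}R'(D(s))\,ds .
\end{equation*}
Write $\varepsilon_i=\sigma_{N+i}-m$. By (F1), the term $-m$ times the field shifts that field by $-m(R_0-R_K)$ and contributes $\frac{m^2}2(R_0-R_K)$. Each new spin is thus the spin of (F2) with $h=-2\Lambda x_*-mR_0$, and
\begin{equation*}
\frac1n\E\log\la\cW\ra=\Phi(b,h)+\frac{b_K+R_K}2+\frac{m^2}2R_0+2\Lambda mx_*+\Lambda x_*^2-\frac12\int_0^\rho DR'(D)\,ds .
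\end{equation*}
Integration by parts gives $b_K+R_K=R_0+\int b$ and $\rho(b_K+R_K)-\int_0^\rho DR'(D)\,ds=\int br+\int_0^\rho R(D)\,ds$. With $q=r+1-\rho$, the overlap path of the uncentered spins, we obtain
\begin{equation}\label{eq:value}
\frac1n\E\log\la\cW\ra=\Phi(b,h)-h\bar m+\frac12\int bq+\frac12\int_{1-\rho}^1R(D_q(s))\,ds-\Lambda x_*^2 .
\end{equation}

\emph{(f) Self-consistency.}
Let $\hat m=\partial_h\Phi(b,h)$ and let $\hat q$ be as in (F2). In the large system the sites are exchangeable. So a new spin has the same mean as the magnetization, and $\sigma^1_{N+1}\sigma^2_{N+1}$ has the overlap as its conditional mean given the overlap. By (d), along the reference models,
\begin{equation*}
\hat m\to\bar m,\qquad\int(\hat q-q)F(q)\to0\quad\text{for every continuous }F .
\end{equation*}
By (F2), $\hat q$ is a uniformly Lipschitz function of $q$. Taking for $F$ a subsequential uniform limit of the functions $q\mapsto\hat q-q$, we get $\|\hat q-q\|_2\to0$.

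The path $b$ and the number $R_0$ are bounded independently of $\Lambda$. If $-\Lambda x_*$ were large, $h$ would be large and $\bar m$ would exceed $m$, which contradicts $x_*<0$. The opposite sign is excluded in the same way. So $|\Lambda x_*|\le C$, with $C$ independent of $\Lambda$.

The function $\Phi(\cdot,h)-h\hat m$ lies above the concave function $\Phi_{\hat m}$ and touches it at $b$. Hence, for every step path $b'$,
\begin{equation*}
\Phi(b,h)-h\hat m+\frac12\int b\hat q\ \ge\ \Phi_{\hat m}(b')+\frac12\int b'\hat q .
\end{equation*}
Insert this in \eqref{eq:value} and take the limit along the reference models. Then let $\Lambda\to\infty$ along a sequence for which the limiting paths converge in $L^1$, to a path $q$ with values in $[m^2,1]$. The quantity $\Phi_m(b')$ is concave, hence continuous, in $m\in(-1,1)$. So the lower limit of the pressure is at least $\Phi_m(b')+\frac12\int b'q+\frac12\int_{m^2}^1R(D_q)$. The supremum over $b'$ completes the proof of Proposition~1.

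\section{Retained patterns}\label{app:ret}
\emph{(a) Approximation of the rule.}
The quantity $\cP(m)$ is nondecreasing in $f$ and increases by $c/2$ when a constant $c$ is added to $f$. It is therefore $\frac12$-Lipschitz for the uniform norm on $\operatorname{supp}\pi_\alpha$. Likewise, $p_N$ is $\frac12$-Lipschitz for the uniform norm on the spectrum of $W$. This spectrum has no outliers almost surely \cite{BY93}, and $\|W\|$ has bounded moments. Convolving with a Poisson kernel and taking a Riemann sum, we may thus assume that
\begin{equation}\label{eq:rational}
f(x^2)=2\operatorname{Re}\sum_j\frac{c_j}{x-z_j},\qquad x\in\R,
\end{equation}
a finite sum with nonreal $z_j$. Then $f(W)$ is bounded. It is Lipschitz in operator norm, both as a function of $W$ and as a function of $\xi/\sqrt N$.

We shall use the following estimate \cite{Ver18}. If an $n\times\kappa$ matrix has independent, centered, uniformly sub-Gaussian entries of variance one, and $\kappa=o(n)$, then it lies within $o(\sqrt n)$ of $\sqrt n$ times an isometry, in mean square operator norm.

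\medskip\noindent\textbf{Proposition 2.} \emph{Let $\xi$ have independent, centered, uniformly sub-Gaussian entries of variance one, Gaussian outside the first $\kappa=o(N)$ rows. Then $\limsup\E p_N\le P$. If $\kappa=1$ and the first row is binary, $\E p_N\to P$. If $\kappa=0$, $\E p_N\to\cP(0)$.}
\medskip

By the estimate above we may take $W=UU^\T+W_0$, where $U$ is an $N\times\kappa$ isometry, on which we condition, and $W_0$ comes from the Gaussian rows. The law of $W$ is invariant under the rotations that preserve $\operatorname{ran}U$. For a unit vector $u\in\operatorname{ran}U$, the joint law of the spectrum and of the spectral measure at $u$ does not depend on $(U,u)$. We can therefore compute it with Gaussian retained rows. The spectrum converges to $\pi_\alpha$ without outliers. The spectral measure at $u$ converges in probability to $\omega\pi_\alpha(d\omega)/\alpha$: its mean follows from exchangeability of the rows, and it concentrates by the Gaussian Poincar\'e inequality.

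\emph{(b) The upper bound.}
Cover the unit ball of $\R^\kappa$ by $e^{o(N)}$ balls of vanishing radius, and sort the configurations by the position of $U^\T\sigma/\sqrt N$. The logarithm of each restricted partition function is $C\sqrt N$-Lipschitz in the Gaussian entries. By concentration it suffices to bound one class $T$ for each $N$. Along a subsequence, $\sigma=\sqrt Nmu+x+o(\sqrt N)$ on $T$, with a unit vector $u\in\operatorname{ran}U$ and $x\in V=(\operatorname{ran}U)^\perp$. If $m=1$, then $T$ has $e^{o(N)}$ elements and contributes $\frac12\Sigma(\infty)-\log2=\cP(1)$. Assume $m<1$.

From here to the end of this appendix we replace $f$ by a uniformly close step function, each of whose steps has positive $\pi_\alpha$-mass, with no jump at an atom. Then $J=f(W)=\sum_a\lambda_a\Pi_a$ has limiting spectral law $\mu$ as in Appendix~\ref{app:rot}; let $\lambda_1$ be its smallest atom. Now $R_w(D)=\max\{w,z(D)\}-1/D$, which equals $R(D)$ on $[0,1]$ when $w\le z(1)$. In particular $\cP(0)=F_0(\mu)$, and the case $\kappa=0$ follows from Proposition~1, the lower bound by restriction to configurations of magnetization $m_N\to0$.

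Let $\cK=\operatorname{span}\{\Pi_au\}$ and $w>\lambda_+$. Let $J^w$ equal $w$ on $\cK$ and $J$ on $\cK^\perp$. Cauchy--Schwarz gives $v\cdot(w-J)v\ge(u\cdot v)^2/(u\cdot(w-J)^{-1}u)$ for $v\in\cK$. Since $J^wu=wu$, it follows that on $T$
\begin{equation*}
\sigma\cdot J\sigma\le Nm^2\Sigma(w)+x\cdot J^wx+o(N).
\end{equation*}
The compression of $J^w$ to $V$ is rotation invariant, has spectrum in $[\lambda_1,w]$, and has limiting law $\mu$. Raise its lowest $\epsilon N$ eigenvalues to $w$ and apply Proposition~1 with
\begin{equation*}
\mu_{\epsilon,w}=\mu+\epsilon(\delta_w-\delta_{\lambda_1}).
\end{equation*}
As $\epsilon\to0$, the function $R$ of this measure converges boundedly to $R_w$. Optimizing over $w$, the class $T$ contributes at most $\cP(m)$.

\emph{(c) The lower bound.}
By a change of signs take $u=\one/\sqrt N$, and restrict to magnetization $m_N\to m$. The case $m=1$ is the single configuration $\sigma=\one$, so let $m<1$. On $\cK=\R u\oplus\cK_0$, in the basis obtained by orthonormalizing $u,Ju,\dots$, the operator $J$ converges in probability to the Jacobi matrix of the limiting spectral measure at $u$. The dimension is eventually constant, because $u\perp\ker W$. Write $c$ for the corner entry of this matrix, $\mathsf j$ for the rest of its first column, and $\mathsf A$ for the remaining block. Then
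\begin{equation*}
\Sigma(w)=c+\mathsf j\cdot(w-\mathsf A)^{-1}\mathsf j .
\end{equation*}
This extends $\Sigma$ as a nonincreasing function to all $w$ above the top eigenvalue $w_0\ge\lambda_1$ of $\mathsf A$.

If $m=0$ or $\cK_0=\{0\}$, then $\sigma\cdot J\sigma=Nm^2c+x\cdot Jx+o(N)$, and Proposition~1 gives $\cP(m)$ directly. Otherwise put $y_w=m(w-\mathsf A)^{-1}\mathsf j$. Its norm decreases from $\infty$ to $0$ on $(w_0,\infty)$, because $\mathsf j$ is cyclic for $\mathsf A$. In the limit,
\begin{equation}\label{eq:energy}
(mu+y_w)\cdot J(mu+y_w)=m^2\Sigma(w)+w|y_w|^2 .
\end{equation}

Let $V_0$ be the sum of $\cK_0$ and a uniformly chosen subspace of dimension $\lfloor\epsilon N\rfloor$ of $\operatorname{ran}\Pi_1\cap\cK^\perp$, and let $\Pi_0$ project on $V_0$. On $u^\perp$ consider the operator equal to $w$ on $V_0$ and to $J$ on its complement. By Proposition~1 its pressure tends to $F(w)=F_m(\mu_{\epsilon,w})$. The function $F$ is convex and tends to infinity with $w$. It is also an infimum of functions whose second derivatives are locally uniformly bounded, so it is $C^1$. We can therefore choose $w>w_0$ with $2F'(w)=|y_w|^2$. At this $w$ the Gibbs measure concentrates on $|\Pi_0x|^2=N|y_w|^2+o(N)$.

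For $y\in V_0$ with $|y|=|y_w|\le1$, put $x'=x-\Pi_0x$ and
\begin{equation*}
Z(y)=2^{-N}\sum_{\sigma\in T}\exp\Big(\frac12x'\cdot Jx'-2\|J\|\sqrt N\,\big|\Pi_0x-\sqrt Ny\big|\Big).
\end{equation*}
Given the ranks and the norms $|\Pi_au|$, all subspaces, with their frames, are obtained from fixed ones by a Haar rotation of $u^\perp$. The variables $\log Z(y)$ have the same law for all $y$ and are $CN$-Lipschitz in the rotation. Take an $\epsilon$-net of the sphere of $y$'s, of cardinality at most $(3/\epsilon)^{\epsilon N+d}$. Concentration and a union bound give
\begin{equation*}
\frac1N\E\log Z(y_w)\ge F(w)-\frac w2|y_w|^2-C\sqrt{\epsilon\log(1/\epsilon)}-o(1),
\end{equation*}
with $C$ independent of $w$ and $\epsilon$.

The space $\R u\oplus V_0$ is invariant under $J$, and on it the energy is $2\|J\|\sqrt N$-Lipschitz in the relevant range. By \eqref{eq:energy}, the pressure of the original model is at least $F(w)+\frac{m^2}2\Sigma(w)$, up to the same error. Put $w'=\max\{w,z(1)\}>\lambda_+$. Then $\Sigma(w)\ge\Sigma(w')$. Also, the function $R$ of $\mu_{\epsilon,w}$ is at least $R_{w'}$ on $[0,1]$, because $\mu_{\epsilon,w}$ dominates $\mu$ and has an atom at $w$. Hence $F(w)+\frac{m^2}2\Sigma(w)\ge\cP(m)$. Letting $\epsilon\to0$ proves Proposition~2. With Gaussian concentration, it gives the second line of \eqref{eq:main}.

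\section{From binary to Gaussian patterns}\label{app:uni}
We keep $f$ as in \eqref{eq:rational} and consider matrices with independent entries $\xi_e=\sqrt{1-t_e}\,\epsilon_e+\sqrt{t_e}\,g_e$, where $\epsilon_e$ is a uniform sign, $g_e$ is standard Gaussian and $t_e\in[0,1]$. On $\R^M\oplus\R^N$ set
\begin{equation*}
A=\frac1{\sqrt N}\begin{pmatrix}0&\xi\\ \xi^\T&0\end{pmatrix},\qquad
\mathsf s=(0,\sigma),\qquad \mathsf G_j=(A-z_j)^{-1},\qquad v_j=\mathsf G_j\mathsf s .
\end{equation*}
Then $-H_N=\operatorname{Re}\sum_jc_j\,\mathsf s\cdot v_j$. An \emph{index} $l$ is a row or a column of $\xi$.

Fix $\theta=N^{1/10}$ and $\kappa=\lceil N^{9/10}\rceil$. Let $\phi(v)=\theta^2\phi_1(|v|/\theta)$, where $\phi_1\ge0$ is smooth, vanishes on $[0,1]$ and equals $r^2$ for $r\ge2$. The second derivatives of $\phi$ are bounded, the third are $O(1/\theta)$, and $|\nabla\phi|^2\le C\phi$. For a set $I$ of indices define
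\begin{equation*}
V_I=\sum_j\sum_{l\notin I}\phi(v_{j,l}),\qquad h=-H_N-V_I,\qquad Z^I=2^{-N}\sum_\sigma e^{h}\le Z ,
\end{equation*}
where $Z$ is the partition function without penalty. Both $\log Z$ and $\log Z^I$ are $CN$-Lipschitz in $A$ for the operator norm.

\emph{(a) Derivatives and concentration.}
As a function of the $v_j$, $h$ has differential $\operatorname{Re}\sum_j(c_j\mathsf s-r_j)\cdot dv_j$, with $|r_j|^2\le CV_I\le CN$. Put
\begin{equation*}
u_j=c_jv_j-\mathsf G_jr_j,\qquad \chi_l=\sum_j\big(|u_{j,l}|^2+|v_{j,l}|^2\big).
\end{equation*}
Outside $I$, each $u_j$ and $v_j$ is the sum of a vector with entries $O(\theta)$ and a vector of squared norm $O(V_I)$. Hence, for a large constant $C_1$,
\begin{equation}\label{eq:chi}
\sum_l\chi_l\le CN,\qquad\sum_{l\notin I}\chi_l\one_{\chi_l>C_1\theta^2}\le CV_I .
\end{equation}
Primes denote derivatives in the entry $e=(\nu,i)$. We have $v_j'=-\mathsf G_jA'v_j$ and $h'=-\operatorname{Re}\sum_ju_j\cdot A'v_j$, and $|A'v|^2=(|v_\nu|^2+|v_i|^2)/N$ for any $v$. Differentiating twice more,
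\begin{equation}\label{eq:der}
h'^2\le\frac{C\chi_\nu\chi_i}N,\qquad|h''|\le\frac{C(\chi_\nu+\chi_i)}N,\qquad|h'''|\le\frac{C(\chi_\nu+\chi_i)}{\theta N}.
\end{equation}
Summed over all entries, these are $O(N)$, $O(N)$ and $O(N/\theta)$.

In particular $\log Z^I$ is $C\sqrt N$-Lipschitz in the Gaussian variables. By the resolvent identity, flipping $\epsilon_e$ changes $h$ by at most $2|h'|+C(\chi_\nu+\chi_i)/N$, evaluated before the flip. The squares of these bounds sum to $O(N)$. By Jensen's inequality, $Y=\log Z^I-\E\log Z^I$ therefore satisfies
\begin{equation*}
\sum_e(Y-Y^e)_+^2\le CN,
\end{equation*}
where $Y^e$ is its value after the flip. The same holds for its Gaussian average. So $Y$ has a sub-Gaussian upper tail on the scale $\sqrt N$ \cite[Theorem 6.7]{BLM13}. The Poincar\'e inequality applied to $Y$ and to $Y^2$ also gives $\E Y^4\le CN^2$. Taking $I$ to be all indices, we see that it is enough to prove convergence of $\E p_N$.

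For each $\sigma$, fewer than $\kappa$ indices have $\max_j|v_{j,l}|>\theta$. Thus $Z\le\sum_{I'}Z^{I\cup I'}$, where $I'$ runs over the $e^{o(N)}$ choices of $\kappa$ rows and $\kappa$ columns outside $I$. If $|I|=o(N)$ and the rows and the columns outside $I$ are exchangeable, the tail bound gives, for any fixed $I'$,
\begin{equation}\label{eq:free}
\E\log Z\le\E\log Z^{I\cup I'}+o(N).
\end{equation}

\emph{(b) The Lindeberg error.}
Let all entries with both indices outside $I$ have the same parameter $t\ge t_0>0$, and keep the other parameters fixed. We claim that
\begin{equation}\label{eq:Lind}
\Big|\frac d{dt}\E\log Z^I\Big|\le C_{t_0}\big(\E\log Z-\E\log Z^I\big)+o(N),
\end{equation}
uniformly in $I$ and in the parameters.

For such an entry, $(\log Z^I)''=\la h''\ra+\Var(h')$, with averages in the penalized Gibbs measure. Integration by parts in $g_e$ and $\epsilon_e$ gives
\begin{equation*}
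\frac d{dt}\E\log Z^I=\frac12\sum_e(\E-\E_e^*)(\log Z^I)'',
\end{equation*}
where under $\E_e^*$ the sign $\epsilon_e$ is replaced by a uniform variable on $[-1,1]$. For $|c|\le\sqrt{1-t}$, the density of $c+\sqrt t\,g_e$ is at most $2e^{1/2t_0}$ times that of $\xi_e$. So for any function $B$, the quantity $|(\E-\E_e^*)B|$ is bounded both by $C_{t_0}\E|B|$ and by $C_{t_0}\E|B'|$.

Let $\eta=N^{-1/10}$ and let $\tau$ be truncation to $[-\eta,\eta]$. Write $(\log Z^I)''=B_e+\tilde B_e$ with $B_e=\la\tau(h'')\ra+\Var(\tau(h'))$. Then
\begin{equation*}
|B_e'|\le\la|h'''|\ra+\sqrt{\eta\la|h''|\ra\la h'^2\ra}+C\eta\la|h''|+h'^2\ra ,
\end{equation*}
so $\sum_e|B_e'|\le CN(\theta^{-1}+\sqrt\eta)=o(N)$. For the remainder,
\begin{equation*}
|\tilde B_e|\le\la|h''|\one_{|h''|>\eta}\ra+5\la h'^2\one_{|h'|>\eta}\ra .
\end{equation*}
Here the cross term in the variance is bounded by $|\Cov(\tau(h'),h'-\tau(h'))|\le2\eta\la|h'|\one_{|h'|>\eta}\ra$. By \eqref{eq:der}, both indicators vanish unless $\max\{\chi_\nu,\chi_i\}>C_1\theta^2$. Summing first over the index with the smaller $\chi$, Eqs.~\eqref{eq:chi} and \eqref{eq:der} give $\sum_e|\tilde B_e|\le C\la V_I\ra$. Finally $\la V_I\ra\le\log Z-\log Z^I$ by Jensen's inequality. This proves \eqref{eq:Lind}.

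\emph{(c) Changing a few columns.}
Suppose that, outside a set of $o(N)$ rows, $\xi$ has the form $(\mathsf B,\mathsf X)$, where $\mathsf B$ has $o(N)$ columns and $\mathsf X$ is Gaussian. By the estimate in Appendix~\ref{app:ret}(a), a rotation of these rows that depends only on $\mathsf B$ brings $\mathsf B$ within $o(\sqrt N)$ of a fixed matrix. It changes neither $W$ nor the law of $\mathsf X$. Hence two choices of the parameters $t_e$ in $\mathsf B$ can be coupled so that the matrices $W$ differ by $o(1)$ in mean operator norm.

\emph{(d) The upper bound.}
Let $I_0$ be a set of $o(N)$ indices, possibly empty. Start with binary entries on $I_0$ and parameter $t_0>0$ elsewhere. Divide $[t_0,1]$ into steps of length $\delta$. At the beginning of each step, enlarge the current set $I$ as in \eqref{eq:free}. Then increase the parameter by $\delta$ on the entries with both indices outside $I$. Exchangeability is preserved.

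During a step $A$ moves by $O(\sqrt\delta)$ in mean operator norm, so $\E\log Z-\E\log Z^I\le CN\sqrt\delta+o(N)$ throughout the step. By \eqref{eq:free}, \eqref{eq:Lind} and $Z^I\le Z$, the step lowers $\E\log Z$ by at most $C_{t_0}N\delta^{3/2}+o(N)$. At the end the matrix is Gaussian outside $o(N)$ rows and columns, and by (c) and Proposition~2 its mean pressure is at most $P+o(1)$. Letting $N\to\infty$ and then $\delta\to0$, the starting matrix satisfies
\begin{equation}\label{eq:upper}
\frac1N\E\log Z\le P+o(1).
\end{equation}
By equicontinuity in the parameter, \eqref{eq:upper} holds uniformly for $t_0\in[0,1]$. At $t_0=0$ it is the upper bound in \eqref{eq:main}.

\emph{(e) The lower bound.}
Let $I$ consist of the first row and of $\kappa$ columns. Take binary entries on $I$ and parameter $t$ elsewhere, and put
\begin{equation*}
e_N(t)=P-\frac1N\E\log Z^I .
\end{equation*}
We first show that $e_N(1)\le o(1)$. Start with a binary first row and all other rows Gaussian, so that the mean pressure tends to $P$ by Proposition~2. The proof of \eqref{eq:free} shows that the penalty can be imposed on all but $\kappa$ fixed columns at a cost $o(N)$. The column components of $v_j$ are $z_j(W-z_j^2)^{-1}\sigma$, which are Lipschitz functions of $W$. So by (c) these $\kappa$ columns can be made binary at a cost $o(N)$. Let $\mathsf B$ be their restriction to the rows $2,\dots,M$.

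It remains to impose the penalty on those rows. Rotate them by an independent Haar rotation that fixes $\operatorname{ran}\mathsf B$ pointwise. This preserves the law of $\xi$, the matrix $W$ and the current Gibbs measure. By Jensen's inequality it suffices to show that the row penalty, averaged over the rotation, is $o(N)$ uniformly in $\sigma$ with high probability; it is always $O(N)$.

Decompose the components of $v_j$ on these rows as $\mathsf Bc+v^\perp$, with $v^\perp\perp\operatorname{ran}\mathsf B$. With high probability $|c|\le C$ for all $\sigma$. After the rotation the coordinates of $v^\perp$ have bounded fourth moments, so those larger than $\theta/2$ carry a mean squared mass $O(N/\theta^2)$. Fewer than $\kappa$ coordinates of $\mathsf Bc$ exceed $\theta/2$. By a union bound, with high probability every set of $\kappa$ rows of $\mathsf B$ has operator norm $O(\sqrt{\kappa\log N})$, so these coordinates carry a squared mass $o(N)$. As $\phi(v)\le C|v|^2\one_{|v|>\theta}$, we conclude that $e_N(1)\le o(1)$.

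By \eqref{eq:upper} we have $e_N\ge-o(1)$ and $N^{-1}(\E\log Z-\E\log Z^I)\le e_N+o(1)$. Then \eqref{eq:Lind} gives
\begin{equation*}
|e_N'(t)|\le C_{t_0}\,e_N(t)+o(1),\qquad t_0\le t<1 .
\end{equation*}
By Gr\"onwall's lemma, $e_N(t_0)\to0$ for every $t_0>0$. Since $Z\ge Z^I$, binary patterns satisfy $\liminf\E p_N\ge P-C\sqrt{t_0}$. Letting $t_0\to0$ completes the proof of \eqref{eq:main}.

\end{document}
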